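# On the Maximal Truncation of Faithfully Rounded Commutative Booth Multipliers with Local Compensation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A faithfully rounded multiplier need not build the low columns of its partial product array. Drane, Coward, Temel and Leslie-Hurd showed that an $n$-bit Booth Radix-4 multiplier can lose an even number $k$ of columns and stay commutative, using one compensation bit per cut row. Their design can be made faithful exactly when $k\le\frac54 2^{n-k}$. We replace their bit by another function of the same four inputs. The multiplier remains commutative, $k$ may have either parity, and the necessary and sufficient condition becomes $k\le 3\cdot2^{n-k}$. This removes one to three more columns for every $n\ge4$. We then determine the limit of local compensation, in which a bounded number of rules, each repeated along consecutive rows, read a bounded window around the cut. In radix $R=2^r\ge4$ the limit is $\frac{R-2}{R-1}\lceil k/r\rceil\le2^{n-k}+O(1)$, whether or not the multiplier is commutative. Commutative arrays attain it in every such radix, up to the additive constant, with at most two compensation bits per row. The results are analytic; we report no synthesis data.

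## 1. Introduction

A fixed-point multiplier often returns only the upper half of its product. When either neighbor of an unrepresentable product is an acceptable answer, most of the lower half of the partial product array can be deleted. The columns next to the cut are among the tallest, so it matters exactly where the cut can be placed.

A Booth array encodes one operand only, and cutting it usually makes the result depend on the operand order. Drane, Coward, Temel and Leslie-Hurd [1] repaired this for Radix-4 by adding one bit to each cut row. With $k$ columns deleted, their worst-case truncation error is $2k/5+O(1)$ in units of $2^k$, and faithful rounding is possible exactly when

$$k\le 5\cdot 2^{n-k-2},\qquad k\text{ even}.\tag{1}$$

They left higher radices and other error thresholds as future work. We know of no later improvement of (1) for commutative Booth arrays.

In this work we lower the error to $k/6+O(1)$ with the same array and the same number of compensation bits. We prove that no local compensation has a better leading constant, and we find the corresponding sharp constant for every higher radix.

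Section 2 fixes notation and reviews earlier schemes. Section 3 contains the constructions and proofs, and Section 4 compares the resulting truncations. The contributions are:

- a commutative Booth Radix-4 array that can be made faithful if and only if $k\le3\cdot2^{n-k}$, together with its exact output error range (Theorem 4);
- a limit on truncation for all local compensation schemes, commutative or not, in every radix $2^r\ge4$ (Theorem 5);
- commutative local schemes that meet this limit up to an additive constant in every radix $2^r\ge8$, using two bits per cut row, or one when $r$ divides $k$ (Theorem 6).

## 2. Background

### 2.1. Booth Multiplication

Let $a$ and $b$ be $n$-bit two's complement integers. Bit strings are sign extended to the left, and bits of negative index are zero. Fix a radix $R=2^r$ with $r\ge2$, and put $\gamma=1/(R-1)$. The Booth digits of $a$ are

$$A_i=-2^{r-1}a_{ri+r-1}+\sum_{l=0}^{r-2}2^la_{ri+l}+a_{ri-1}.$$

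They satisfy $|A_i|\le R/2$ and $a=\sum_iA_iR^i$. The digits $B_j$ of $b$ are defined in the same way.

Row $i$ of the array has weight $R^i$. It holds $A_ib$ when $A_i\ge0$. When $A_i<0$ it holds the bitwise complement of $|A_i|b$, and a sign bit $s_i=1$ is added in its lowest column. For Radix-4,

$$s_i=a_{2i+1}\,\&\,\overline{a_{2i}\,\&\,a_{2i-1}}.$$

We write $\operatorname{frac}(u)=u-\lfloor u\rfloor$ and $[u]=\lfloor u+\frac12\rfloor$.

### 2.2. Faithfully Rounded Truncated Multiplication

An integer $z$ is a faithful rounding of the upper half of the product if $|ab-2^nz|<2^n$.

For AND arrays, the Variable Correction Truncation (VCT) of King and Swartzlander [2] adds the bits of the highest deleted column to the lowest retained column. Drane, Rose and Constantinides [3] found necessary and sufficient conditions for VCT and related schemes to be faithful. De Caro et al. [4] optimized compensation functions numerically for maximum error. Data-dependent compensation for Booth arrays appears in [5], [6], among others. Commutativity was obtained in [1] by encoding both operands and deleting a triangle of the products $A_iB_j$.

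Our Radix-4 result rests on an identity: a Booth array with one suitable bit per cut row computes exactly the VCT function, using half as many rows as the AND array. Once this is established, the error to be analyzed is the one studied in [3]. We include a short analysis of it to keep the paper self-contained, and do not claim the VCT error bounds as new.

For higher radices we use the known fact that dropping low Booth digits rounds to nearest (see [7]). We also use the coloring step of Cole and Vishkin [8], with the standard greedy passage from a coloring to a maximal matching.

## 3. Methodology

Throughout, $2\le k<n$, $g=n-k$ and $m=\lceil k/r\rceil$. Deleting $k$ columns cuts rows $0,\dots,m-1$. Row $i$ loses $k_i=k-ri$ bits and its sign bit. In units of $2^k$, what remains of it is

$$P_i=\begin{cases}\lfloor A_ib/2^{k_i}\rfloor,&A_i\ge0,\\ -1-\lfloor |A_i|b/2^{k_i}\rfloor,&A_i<0.\end{cases}$$

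The amount lost is $d_i=A_ib/2^{k_i}-P_i\in[0,1]$.

A compensation scheme adds an integer $t_i$ to each cut row, in column $k$. Let $M$ be the sum of the resulting array in units of $2^k$. The truncation error is

$$\delta=\frac{ab}{2^k}-M=\sum_{i=0}^{m-1}e_i,\qquad e_i=d_i-t_i.$$

The multiplier adds an integer constant $C$ and returns $z=\lfloor(M+C)/2^g\rfloor$. It is commutative whenever $\delta$ is symmetric in $a$ and $b$. With $D=(M+C)\bmod2^g$, its output error is

$$\frac{ab}{2^k}-2^gz=\delta-C+D.\tag{2}$$

Part (i) of the next lemma is the criterion used in [1]. Part (ii) is a converse valid for any compensation.

**Lemma 1.** (i) If $C-2^g<\delta<C+1$ for all inputs, the multiplier is faithful.

(ii) Suppose the multiplier is faithful. Prescribe the low $k$ bits of both operands, making at least one operand odd. Then some choice of the remaining bits gives $\delta<C+1$, and some choice gives $\delta>C-2^g$.

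*Proof.* Part (i) follows from (2) and $0\le D\le2^g-1$.

For (ii), fix the odd operand and vary the top $g$ bits of the other. Then $ab\bmod2^n$ runs through a whole residue class modulo $2^k$.

We can therefore arrange $2^nq\le ab<2^nq+2^k$ for some integer $q$. Faithfulness forces $z\ge q$, so $M+C\ge2^gq>ab/2^k-1$.

We can also arrange $2^nq-2^k<ab\le2^nq$ for some $q$. Now $z\le q$, so $M+C\le2^gq+2^g-1<ab/2^k+2^g$. ∎

### 3.1. Commutative Truncated Radix-4 Arrays

Let $r=2$. Our compensation bit is

$$t_i=s_i\oplus\big((a_{2i+1}\oplus a_{2i})\,\&\,(a_{2i}\oplus a_{2i-1})\,\&\,b_{k-2i-1}\big).\tag{3}$$

It reads the multiplicand only for the patterns 010 and 101. In particular it distinguishes 001 from 010, although both encode the digit 1.

Put $f_j=\operatorname{frac}(b/2^j)$, so that

$$f_0=0,\qquad f_j=\tfrac12(f_{j-1}+b_{j-1}).\tag{4}$$

Table 1 lists the eight cases. Its last column uses $f_j-b_{j-1}=f_{j-1}-f_j$.

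**Table 1.** Compensation and error of row $i$, where $j=k-2i$.

| $a_{2i+1}a_{2i}a_{2i-1}$ | $A_i$ | $d_i$ | Bit tabulated in [1] | $t_i$ | $e_i=d_i-t_i$ |
|---|---|---|---|---|---|
| 000 | 0 | 0 | 0 | 0 | 0 |
| 001 | 1 | $f_j$ | $b_{j-1}$ | 0 | $f_j$ |
| 010 | 1 | $f_j$ | $b_{j-1}$ | $b_{j-1}$ | $f_{j-1}-f_j$ |
| 011 | 2 | $f_{j-1}$ | $b_{j-1}$ | 0 | $f_{j-1}$ |
| 100 | −2 | $1-f_{j-1}$ | $\overline{b_{j-1}}$ | 1 | $-f_{j-1}$ |
| 101 | −1 | $1-f_j$ | $\overline{b_{j-1}}$ | $\overline{b_{j-1}}$ | $f_j-f_{j-1}$ |
| 110 | −1 | $1-f_j$ | $\overline{b_{j-1}}$ | 1 | $-f_j$ |
| 111 | 0 | 0 | 0 | 0 | 0 |

**Lemma 2.** With the bits (3),

$$\delta=\sum_{j=1}^k a_{k-j}(f_{j-1}-f_j)=\sum_{l+h<k}2^{l+h-k}a_lb_h-\sum_{l+h=k-1}a_lb_h.\tag{5}$$

Hence the multiplier is commutative for every $k$ and $C$.

*Proof.* Every line of Table 1 satisfies

$$e_i=(a_{2i-1}-a_{2i})f_{k-2i}+(a_{2i}-a_{2i+1})f_{k-2i-1}.$$

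Summing gives $\delta=\sum_{l=0}^{k-1}(a_{l-1}-a_l)f_{k-l}$. For odd $k$ there is one more term, which vanishes because $f_0=0$. Collecting the coefficient of each $a_l$ gives the first form in (5).

For the second form, substitute $f_{j-1}-f_j=\sum_{h<j}2^{h-j}b_h-b_{j-1}$. This form is symmetric in $a$ and $b$. ∎

The right side of (5) is the deleted triangle of an AND array minus the VCT correction. This is the identity announced in Section 2.2.

### 3.2. The Radix-4 Truncation Error

Define

$$\mu_k=\frac{3k-2+2(-2)^{-k}}{18}.$$

**Lemma 3.** The error (5) has maximum $\mu_k$ and minimum $-\mu_k-\frac12$. Both are attained with $b_{k-2}\dots b_0=\dots0101$, and so with $b$ odd. The other bits are as follows, for $1\le j\le k$:

- for the maximum, $b_{k-1}=0$ and $a_{k-j}=\overline{b_{j-1}}$;
- for the minimum, $b_{k-1}=1$ and $a_{k-j}=b_{j-1}$.

*Proof.* Consider walks in $[0,1]$ whose steps are either down, $u\mapsto u/2$, or up, $u\mapsto(1+u)/2$. Let $G_k(u)$ be the largest total length of the down steps in a $k$-step walk from $u$.

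By (4), $(f_j)$ is an arbitrary walk from 0, and $(1-f_j)$ is an arbitrary walk from 1. In (5) the bits of $a$ select any subset of the steps. Hence $\max\delta=G_k(0)$ and $\min\delta=-G_k(1)$.

We claim that for $k\ge1$ and $|s|\le\frac12$,

$$G_k(\tfrac12+s)=\kappa_k+\max\{\sigma_ks,\,(1-\sigma_k)s\},$$

where

$$\sigma_1=\tfrac12,\quad\kappa_1=\tfrac14,\quad\sigma_{k+1}=1-\tfrac12\sigma_k,\quad\kappa_{k+1}=\kappa_k+\tfrac14\sigma_k.$$

Note that $\frac12\le\sigma_k\le\frac34$. The case $k=1$ is $G_1(u)=u/2$.

In a walk of $k+1$ steps, a first step down gains $\frac14+\frac s2$ and replaces $s$ by $\frac s2-\frac14\le0$. The best total is then

$$\tfrac14+\tfrac s2+\kappa_k+(1-\sigma_k)(\tfrac s2-\tfrac14)=\kappa_{k+1}+\sigma_{k+1}s.$$

A first step up gains nothing and replaces $s$ by $\frac s2+\frac14\ge0$. The best total is then

$$\kappa_k+\sigma_k(\tfrac s2+\tfrac14)=\kappa_{k+1}+(1-\sigma_{k+1})s.$$

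This proves the claim. The recurrences give $\sigma_k=(2+(-2)^{-k})/3$ and $\kappa_k=(3k+1-(-2)^{-k})/18$. Therefore

$$G_k(0)=\kappa_k-\tfrac12(1-\sigma_k)=\mu_k,\qquad G_k(1)=\kappa_k+\tfrac12\sigma_k=\mu_k+\tfrac12.$$

The calculation also identifies optimal walks. Before the last step, go down when $s>0$, up when $s<0$, and either way when $s=0$. The last step goes down. The stated bits of $b$ follow this rule, and those of $a$ select the down steps. ∎

### 3.3. Faithfully Rounded Commutative Radix-4 Arrays

**Theorem 4.** Let $2\le k<n$. The commutative Radix-4 multiplier with compensation bits (3) is faithful if and only if

$$\Big\lfloor\frac{k-1}6\Big\rfloor\le C\le2^{n-k}-1-\Big\lfloor\frac{k+2}6\Big\rfloor.\tag{6}$$

Such a constant exists if and only if

$$k\le3\cdot2^{n-k}.\tag{7}$$

More generally, for every $C$ the output error (2) has minimum $-\mu_k-\frac12-C$ and maximum $\mu_k-C+2^{n-k}-1$.

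*Proof.* By (5), $\delta$ depends only on the low $k$ bits of the operands. So adding $2^k$ to $a$ adds $b$ to $M$. In both extremal cases of Lemma 3, $b$ is odd. Varying the top $g$ bits of $a$ then makes $D$ take every value in $\{0,\dots,2^g-1\}$ while $\delta$ stays fixed. This gives the stated extremes of (2).

It follows that the multiplier is faithful exactly when $\mu_k<C+1$ and $\mu_k+\frac12<2^g-C$. Now

$$\mu_k=\frac{k-1}6+\frac{1+2(-2)^{-k}}{18},$$

and the last term lies in $(0,\frac16)$. Thus $\lfloor\mu_k\rfloor=\lfloor(k-1)/6\rfloor$ and $\lfloor\mu_k+\frac12\rfloor=\lfloor(k+2)/6\rfloor$, which gives (6).

Since $\lfloor u\rfloor+\lfloor u+\frac12\rfloor=\lfloor2u\rfloor$, the range (6) is nonempty exactly when $\lfloor(k-1)/3\rfloor\le2^g-1$. This is (7). ∎

The last assertion of the theorem decides any other worst-case error threshold for this array. For faithful rounding the construction is:

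1. Form the usual Booth Radix-4 array, encoding $a$.
2. Take the largest $k^*<n$ satisfying (7) and delete the lowest $k^*$ columns.
3. Place the bits (3), for $0\le i<\lceil k^*/2\rceil$, in column $k^*$.
4. Add $2^{k^*}C$ for any $C$ in the range (6).
5. Sum the array and return the columns from $n$ upward.

### 3.4. The Limit of Local Compensation

We return to a general radix. Any limit on truncation must restrict the compensation logic, since unrestricted bits $t_i$ could add up to $\lfloor\sum_id_i\rfloor$ and so recover the exact carry from the deleted columns.

**Definition.** Let $w\ge1$ be an integer. A scheme is *$w$-local* if the cut rows can be divided into at most $w$ groups of consecutive rows with the following property. Within each group, $t_i$ is one and the same function, with integer values in $[-w,w]$, of the bits

$$a_{ri+l}\quad\text{and}\quad(hb)_{k_i+l},\qquad |l|\le w,\quad1\le h\le R/2.$$

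The groups and functions may depend on $n$ and $k$.

A local rule may thus read, on both sides of the cut, every multiple of $b$ that the array uses. Both (3) and the scheme of [1] are 1-local.

**Theorem 5.** Let $R=2^r\ge4$. Every faithful radix-$R$ multiplier with $w$-local compensation, commutative or not, satisfies

$$\frac{R-2}{R-1}\Big\lceil\frac kr\Big\rceil<2^{n-k}+K_w,\qquad K_w=2w(w+2)(2w+3)+3.\tag{8}$$

*Proof.* We use periodic inputs, on which a repeated rule must repeat its error. Prescribe

$$b\bmod2^k=\sum_{1\le l\le k/r}2^{k-rl}.$$

For $1\le h\le R/2$, the low $k$ bits of $hb$, read from the top, are copies of the $r$-bit word $h$ followed by $k\bmod r$ zeros. Hence

$$\operatorname{frac}(hb/2^{k_i})=h\gamma\big(1-R^{-\lfloor k_i/r\rfloor}\big).\tag{9}$$

For each group choose $u\in\{0,\dots,R-2\}$. Prescribe the low $k$ bits of $a$ by writing the word $u$ in positions $ri,\dots,ri+r-1$ for every row $i$ of that group, ignoring positions $k$ and above. Then set $a_0=1$.

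Call row $i$ *interior* if rows $i-w-2,\dots,i+w+2$ all belong to its group. At most $N=2w(w+2)$ cut rows are not interior, and each has $|e_i|\le w+1$.

The interior rows of a group read only prescribed bits, and all read the same pattern. So they share one value of $t_i$, determined by the group and its $u$. They also share the digit $A_i$, which is $u$ or $u-(R-1)$. By (9), for either sign of this digit,

$$|e_i-\eta(u)|\le R^{-\lfloor k_i/r\rfloor},\qquad\eta(u)\equiv u\gamma\pmod1,$$

where $\eta(u)$ depends only on the group and $u$. These deviations sum to less than 1 over all interior rows.

For a given group, the $R-1$ numbers $\eta(u)$ are distinct multiples of $\gamma$. The largest and smallest therefore differ by at least $(R-2)\gamma=1-\gamma$.

Choose the maximizing $u$ in every group to obtain one input, and the minimizing $u$ to obtain another. Whatever their top $g$ bits, their errors $\delta^+$ and $\delta^-$ satisfy

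$$\delta^+-\delta^-\ge(1-\gamma)m-N-2N(w+1)-2.$$

In both inputs $a$ is odd. By Lemma 1(ii), the top bits can be chosen so that $\delta^+-\delta^-<2^g+1$. This gives (8). ∎

For $R=4$, (8) reads $k\le3\cdot2^{n-k}+O_w(1)$. The coefficient 3 in (7) therefore cannot be raised by any fixed window size or any fixed number of bits per row.

### 3.5. Commutative Truncated Arrays of Higher Radix

**Theorem 6.** Let $R=2^r\ge8$. There is $w=O(r^2)$ such that, for all $2\le k<n$, some $w$-local scheme is commutative and satisfies

$$|\delta|<\frac{R-2}{2(R-1)}\Big\lceil\frac kr\Big\rceil+\frac14.\tag{10}$$

Its compensation values lie in $\{-1,0,1,2\}$, and in $\{0,1\}$ when $r$ divides $k$. With $C=2^{n-k-1}$ it is faithful whenever

$$\frac{R-2}{R-1}\Big\lceil\frac kr\Big\rceil+\frac12\le2^{n-k}.\tag{11}$$

Here $t_i+1$ is a two-bit number, and the offset $-m$ can be merged into the constant.

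The proof writes $\delta$ as a sum of $m$ rounding errors whose order is reversed when the operands are exchanged. Where the digits are constant, each error is essentially at most $(1-\gamma)/2$. Where they change, the change is used to pair adjacent rows, and the two rows are rounded together.

*Proof.* **Step 1: a symmetric decomposition.** Put

$$x_i=\sum_{l\ge1}A_{i-l}R^{-l},\qquad y_j=\sum_{l\ge1}B_{j-l}R^{-l}.$$

For $i\ge0$ the definition of the digits gives $x_i=\operatorname{frac}(a/R^i)-a_{ri-1}$. Thus $|x_i|\le\frac12$, $x_i=0$ for $i\le0$, and $A_i=Rx_{i+1}-x_i$. The same holds for $y_j$, and

$$\beta_j=b/R^j-y_j=\lfloor b/R^j\rfloor+b_{rj-1}$$

is an integer. Let $\lambda=2^{rm-k}$, an integer with $1\le\lambda\le R/2$. Then

$$\frac{A_ib}{2^{k_i}}=\lambda A_i\beta_{m-i}+U_i-V_i,\qquad U_i=\lambda Rx_{i+1}y_{m-i},\quad V_i=\lambda x_iy_{m-i}.$$

To obtain local quantities, keep five digits and repeat the last one indefinitely:

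$$\tilde x_i=\sum_{l=1}^5A_{i-l}R^{-l}+\gamma A_{i-5}R^{-5}.$$

Then $|\tilde x_i|\le\gamma R/2\le\frac47$. Define $\tilde y_j$ likewise, and define $\tilde U_i,\tilde V_i$ from $\tilde x,\tilde y$. For $0\le i\le m$ put

$$H_i=[\tilde V_i],\qquad v_i=V_i-H_i,\qquad\tilde v_i=\tilde V_i-H_i,$$

and for $0\le i<m$ put

$$c_i=U_i-\tfrac12(v_i+v_{i+1}),\qquad\tilde c_i=\tilde U_i-\tfrac12(\tilde v_i+\tilde v_{i+1}).$$

Exchanging $a$ and $b$ sends $U_i$ to $U_{m-1-i}$ and $V_i$ to $V_{m-i}$, and does the same to their approximations. It therefore reverses both sequences $(c_i)$ and $(\tilde c_i)$.

Given integers $Q_i$, to be chosen in Step 3, set

$$t_i=\lambda A_i\beta_{m-i}+Q_i-H_i-P_i.\tag{12}$$

Since $v_0=v_m=0$, we obtain

$$e_i=c_i-Q_i+\tfrac12(v_{i+1}-v_i),\qquad\delta=\sum_{i=0}^{m-1}(c_i-Q_i).\tag{13}$$

**Step 2: the approximation error.** With $j=m-1-i$, the number $\tilde c_i$ depends only on $\lambda$ and the word

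$$W_i=(A_{i-5},\dots,A_i;\,B_{j-5},\dots,B_j).$$

Let $E$ be the number of $i\in\{0,\dots,m-2\}$ with $W_i\ne W_{i+1}$. We have

$$x_i-\tilde x_i=R^{-5}(x_{i-5}-\gamma A_{i-5}),\qquad x_s-\gamma A_s=\gamma\sum_{l\ge0}R^{-l}(A_{s-l-1}-A_{s-l}).$$

The first identity gives $|x_i-\tilde x_i|\le2R^{-5}$. At most $E+1$ indices $s<m$ have $A_s\ne A_{s-1}$, and each such difference has magnitude at most $R$. So the second identity gives

$$\sum_{i=0}^m|x_i-\tilde x_i|\le R^{-5}\gamma^2R^2(E+1)\le2R^{-5}(E+1).$$

Both estimates also hold for $y$. Now use $|xy-\tilde x\tilde y|\le|x-\tilde x|+|y-\tilde y|$, together with $\lambda(R+1)\le R^2$ and $4R^{-3}\le\frac1{128}$. This yields

$$|c_i-\tilde c_i|\le\tfrac1{128},\qquad|v_i|\le\tfrac12+\tfrac1{128},\qquad\sum_i|c_i-\tilde c_i|\le\frac{E+1}{128}.\tag{14}$$

Call row $i$ *steady* if the six digits of $a$ in $W_i$ have a common value $A$ and the six digits of $b$ have a common value $B$. If $W_i=W_{i+1}$, both rows are steady.

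For a steady row, $\tilde x_i=\tilde x_{i+1}=\gamma A$ and $\tilde y_j=\tilde y_{j+1}=\gamma B$. Hence $H_i=H_{i+1}$ and $\tilde c_i=\lambda\gamma AB+H_i$. This is a multiple of $1/(R-1)$, and $R-1$ is odd, so

$$|\tilde c_i-[\tilde c_i]|\le\tfrac12(1-\gamma)\qquad\text{for steady rows}.\tag{15}$$

**Step 3: pairing and rounding.** The *lower half* consists of the cut rows with $i<m-1-i$, and the *upper half* of those with $i>m-1-i$. A *link* is a set $\{i,i+1\}$ inside one half with $W_i\ne W_{i+1}$.

Encode each word in $12(r+1)$ bits. Following [8], color a link by the first position at which $W_i$ and $W_{i+1}$ differ, together with the bit of $W_i$ in that position. There are at most $24(r+1)$ colors. Two links sharing a row have different colors, because if their positions agree then their bits differ.

In the lower half, process the colors in a fixed order. At each stage, declare every link of the current color to be a *pair* if both its rows are still unpaired. The pairs are disjoint, and every link meets a pair.

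In the upper half, take the images under $i\mapsto m-1-i$ of the lower-half pairs for the input $(b,a)$. Links correspond to links under this map, so the same two properties hold. A middle row stays unpaired.

Let $\varepsilon_i=\tilde c_i-[\tilde c_i]$. Set $Q_i=[\tilde c_i]$, with one exception. If a pair has $|\varepsilon_i+\varepsilon_{i+1}|>\frac35$, its two errors have the same sign. In that case round the row with the larger $|\varepsilon|$ in the opposite direction, choosing the row farther from the middle in a tie. That row had $|\varepsilon|>\frac3{10}$. Consequently:

- every row has $|\tilde c_i-Q_i|<\frac7{10}$;
- the two values $\tilde c_i-Q_i$ of a pair have a sum of magnitude at most $\frac35$.

Exchanging the operands reverses $(Q_i)$. By (13), $\delta$ is symmetric, so the multiplier is commutative.

**Step 4: the total error.** Let $p$ be the number of pairs. A pair meets at most three links, and at most two sets $\{i,i+1\}$ of cut rows are not contained in a half. So $E\le3p+2$.

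Consider a row that is neither paired nor steady. If it has a neighbor in its own half, the two form a link, so that neighbor is paired. There are at most $2p$ rows of this kind. At most three cut rows have no such neighbor, namely a middle row and the rows of halves of size one. Thus at most $2p+3$ unpaired rows can exceed the bound (15), each by at most $\gamma/2$.

By (13) and (14),

$$\begin{aligned}|\delta|&\le\tfrac35p+\tfrac12(1-\gamma)(m-2p)+\tfrac\gamma2(2p+3)+\tfrac{3p+3}{128}\\&=\tfrac12(1-\gamma)m+\big(2\gamma-\tfrac25+\tfrac3{128}\big)p+\big(\tfrac32\gamma+\tfrac3{128}\big).\end{aligned}$$

As $\gamma\le\frac17$, the coefficient of $p$ is negative and the last bracket is less than $\frac14$. This proves (10). Lemma 1(i) then gives (11).

**Step 5: size and locality of the compensation.** By (13) and (14),

$$|e_i|<\tfrac7{10}+\tfrac12+\tfrac2{128}<2.$$

Since $t_i=d_i-e_i$ is an integer and $0\le d_i\le1$, it lies in $\{-1,0,1,2\}$.

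If $r$ divides $k$, then $\lambda=1$ and $|\tilde V_i|\le\frac{16}{49}$. So $H_i=0$ and $|v_i|\le\frac14$. Now $|e_i|<\frac7{10}+\frac1{128}+\frac14<1$, which gives $t_i\in\{0,1\}$.

In either case $t_i$ is determined by (12) modulo 4. The residue of $P_i$ is determined by $A_i$ and bits $k_i,k_i+1$ of $|A_i|b$. The residue of $\beta_{m-i}$ is determined by three bits of $b$ within distance $r$ of $k_i$. The integer $H_i$ is determined by $W_i$.

Each stage of the pairing consults only adjacent links. Hence $Q_i$ is determined by the words within $24(r+1)+2$ rows of $i$. Its rule is the same throughout a half, except within that distance of the ends of the half. Give each of these $O(r)$ exceptional rows, and the middle row, a group of its own. The scheme is then $w$-local with $w=O(r^2)$. ∎

Theorem 6 establishes the sharp constant, but its windows are too wide to recommend at ordinary bitwidths. When $r$ divides $k$, a much simpler rule is to use (12) with $H_i=0$ and $Q_i=[A_iB_j/R]$, where $j=m-1-i$. The error is still symmetric by (13), and

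$$|e_i|=\Big|\frac{A_iB_j}R-Q_i+\frac{A_iy_j}R\Big|\le\frac34.$$

This gives a commutative array with one bit per cut row and $|\delta|\le3m/4$.

## 4. Results

### 4.1. Comparison with Double Booth Truncation

Let $k_0$ be the largest even $k$ satisfying (1), and let $k^*$ be as in Section 3.3.

**Corollary 7.** For every $n\ge4$, $\;k_0+1\le k^*\le k_0+3$.

*Proof.* If $n-k_0\le1$, then (1) gives $k_0\le2$ and so $n\le3$. Hence $n-k_0\ge2$, and

$$k_0+1\le6\cdot2^{n-k_0-2}=3\cdot2^{n-(k_0+1)}.$$

On the other hand, maximality of $k_0$ gives $k_0+2>5\cdot2^{n-k_0-4}$, so $k_0+4$ violates (7). ∎

Table 2 gives examples. Column $c<n$ holds $\lfloor c/2\rfloor+1$ partial product bits. In both designs each row also has exactly one sign or compensation bit. The last column of the table is the resulting reduction in variable array bits.

**Table 2.** Maximal truncation of the two commutative Radix-4 designs.

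| $n$ | $k_0$ from (1) | $k^*$ | $\min C$ | $\max C$ | Array bits saved |
|---|---|---|---|---|---|
| 8 | 4 | 6 | 0 | 2 | 6 |
| 16 | 12 | 13 | 2 | 5 | 7 |
| 24 | 20 | 21 | 3 | 4 | 11 |
| 26 | 20 | 23 | 3 | 3 | 34 |
| 32 | 26 | 28 | 4 | 10 | 28 |
| 53 | 46 | 48 | 7 | 23 | 48 |
| 64 | 58 | 59 | 9 | 21 | 30 |

The difference in error grows with the radix. For $k=rm$, the direct extension of [1] deletes all $A_iB_j$ with $i+j<m$, so its error is $\sum_{i<m}A_iy_{m-i}$. If the digits of both operands alternate between $-R/2$ and $R/2$, these terms share a sign, and the error has magnitude $mR^2/(4(R+1))+O_R(1)$. For Radix-8 this is about $16m/9$, against $3m/7+\frac14$ in (10).

### 4.2. Optimality of the Truncation

**Corollary 8.** Fix $r\ge2$ and $w$. Let $k_r(n)$ be the largest $k<n$ allowed by (7) if $r=2$, or by (11) if $r\ge3$. For all sufficiently large $n$, no faithful $w$-local radix-$2^r$ multiplier deletes more than $k_r(n)+1$ columns. For all but $O_{r,w}(\log L)$ bitwidths $n\le L$, none deletes more than $k_r(n)$.

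*Proof.* Note that (11) with $r=2$ implies (7). So if a faithful $w$-local multiplier deletes $k>k_r(n)$ columns, then (11) fails, and Theorem 5 gives

$$2^g-\tfrac12<(1-\gamma)\lceil k/r\rceil<2^g+K_w.$$

For each $g$ this leaves $O_{r,w}(1)$ values of $k$, and hence of $n=k+g$. The left inequality gives $g=O(\log n)$. This proves the second assertion.

For large $n$, the right inequality forces $2^g\ge K_w+\frac12$. Then $k-1$ satisfies (11), which proves the first assertion. ∎

## 5. Conclusion

Changing the compensation bit makes a truncated Booth Radix-4 array compute the VCT function exactly. This preserves commutativity, reduces the leading term of the worst-case error in [1] by a factor of $12/5$, and replaces condition (1) by $k\le3\cdot2^{n-k}$.

In every radix $R=2^r\ge4$, the sharp coefficient for local compensation is $(R-2)/(R-1)$ per cut row, and commutative schemes attain it. Against any fixed class of $w$-local rules, the commutative designs therefore give up no columns at almost all bitwidths.

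The designs have not been synthesized or machine verified, so the effect of the smaller arrays on area and power remains to be measured. It also remains open how narrow a window can attain the sharp coefficient in Radix-8 and above.
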